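# The Optimal Radius for Ellipsoidal Exploration of a Convex Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a random point on the covariance ellipsoid of a $d$-dimensional log-concave distribution, dilated by a factor $\alpha$. Ito's algorithm for bandit convex optimization plays such points, and he conjectured that they remain feasible for $\alpha=\sqrt d/\mathrm{polylog}(d)$. Recent results in convex geometry imply this conjecture, but they do not locate the radius at which feasibility is lost. We show that this radius is $(1+o(1))\sqrt{d/(2\log d)}$ in the worst case. More precisely, with $\theta=d/\alpha^2\ge1$, the point leaves the support with probability at most $d\exp(-\theta/2+O(\theta^{9/10}))$. Truncated normal distributions show that neither the power of $d$ nor the constant $1/2$ can be improved. We also obtain the optimal leading constant in the Gaussian comparison inequality of Bizeul and Klartag. In particular, the simplex asymptotically maximizes the mean norm among isotropic convex bodies.

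## 1 Introduction

*Ellipsoidal exploration* is a standard way to estimate gradients in bandit convex optimization (BCO). A player who observes one loss value per round perturbs the intended action by a random point on an ellipsoid. A larger ellipsoid reduces the variance of the estimator, but the perturbed action must stay in the convex *feasible region* $\mathcal K\subseteq\mathbb R^d$.

This paper studies the ellipsoid used by Ito [2020]. His algorithm maintains a truncated normal distribution on $\mathcal K$, with mean $\mu$ and covariance $\Sigma$. Up to estimation errors, it plays

$$a=\mu+\alpha\Sigma^{1/2}u, \tag{1}$$

where $u$ is uniform on the unit sphere. This point is always feasible for $\alpha\le1/e$. For strongly convex and smooth losses, a constant $\alpha$ gives regret $\tilde O(d^{3/2}\sqrt T)$ in $T$ rounds, while his route to the optimal $\tilde O(d\sqrt T)$ requires $\alpha$ of order nearly $\sqrt d$. His Conjecture 1 states that (1) is infeasible with probability at most $\exp(\mathrm{polylog}(d)-\sqrt d/(\alpha\,\mathrm{polylog}(d)))$.

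The main progress has come from convex geometry. Bizeul and Klartag [2025] compared an isotropic log-concave vector $X$ with a standard Gaussian vector $G$. Combined with the third-moment bound of Letwin [2026], their result gives

$$\mathbf E N(G)\le C\sqrt{\log d}\;\mathbf E N(X) \tag{2}$$

for every *gauge* $N$, that is, every finite, nonnegative, convex and positively homogeneous function. Ito's conjecture follows from (2) and concentration of measure. This argument finds the admissible radius only up to a constant factor.

We ask a finer question: **at what radius does exploration become infeasible, and which distributions fail first?** The natural candidate is a product of exponential distributions. Its support has $d$ facets, each one standard deviation from the mean. A general support can have arbitrarily many facets, so a union bound does not compare it with this example.

We prove that the candidate is extremal to first order, in two senses (see Table 1).

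(i) For $\alpha^2=d/(c\log d)$, the worst-case probability of infeasibility tends to $1$ if $c<2$ and equals $d^{1-c/2+o(1)}$ if $c>2$.

(ii) Inequality (2) holds with $C=\sqrt2+o(1)$, and this is best possible.

**Table 1:** Radii at which (1) is feasible with probability $1-o(1)$.

| Reference | Radius $\alpha$ | Notes |
|---|---|---|
| Lovász and Vempala [2007] | $1/e$ | Always feasible. |
| Ito [2020] | $\sqrt d/\mathrm{polylog}(d)$ | Conjectured for truncated normals. |
| Bizeul and Klartag [2025] | $\Omega(\sqrt d/\log d)$ | Via concentration of measure. |
| The same, with Letwin [2026] | $\Omega(\sqrt{d/\log d})$ | Unspecified constant. |
| Corollary 1 [This work] | $(1-\epsilon)\sqrt{d/(2\log d)}$ | Any fixed $\epsilon\in(0,1)$. False with $1+\epsilon$. |

The proof uses *stochastic localization* to make the mean of a distribution on $\mathcal K$ move as a Brownian motion. That motion cannot leave $\mathcal K$ until the covariance degenerates. The covariance is driven by the third-moment tensor, and the usual matrix concentration estimate, applied with the known bound on this tensor, loses a factor of two in the exponent. We recover the factor by freezing the tensor on short intervals and using its full symmetry in a Hermite expansion (Lemma 4). An eigenvalue-counting argument then joins the intervals (Lemma 6).

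## 2 Related Work

Let $\|\cdot\|_{\mathcal K}$ be the gauge with unit ball $\mathcal K$. Bounding the *mean norm* $M(\mathcal K)=\mathbf E\|u\|_{\mathcal K}$ of an isotropic body is known as the $M$-estimate. Giannopoulos and Milman [2014] obtained bounds with polynomial losses, and Bizeul and Klartag [2025] reduced the loss to logarithms. The latter paper is the closest to ours, and the plan of comparing the localized mean with a Brownian motion comes from it. For estimates of optimal order on the mean norm and mean width, see Bizeul [2026] and Paouris and Pathak [2026]. Barthe [1998] proved that the simplex maximizes the mean norm when the normalization is by the smallest enclosing ellipsoid. We know of no earlier sharp constant under normalization by the covariance.

The mean norm also appears in BCO with general convex losses. It enters the regret bounds of Fokkema et al. [2024], and He and Zhang [2026] work in a position where it is $O(\sqrt{\log d/d})$.

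Stochastic localization is due to Eldan [2013]. Versions that produce Brownian embeddings appear in Eldan [2016] and Eldan et al. [2020]. Splitting the third-moment tensor according to the size of the covariance eigenvalues is an idea used by Guan [2024]. Our moment bounds are deduced from Letwin [2026] and from the recently proved Kannan–Lovász–Simonovits (KLS) conjecture. Chen and Klartag [2026] proved the closely related sharp bound on the Frobenius norm of that tensor.

Tropp [2018] and Bandeira et al. [2023] improved matrix concentration by controlling the crossing terms in Gaussian moments. Lemma 4 follows that principle. Its starting identity is the isometry for the Gaussian divergence [Nualart, 2006].

## 3 Problem Setting and Assumption

Let $d\ge3$, let $\mathcal K\subseteq\mathbb R^d$ be a compact convex set with nonempty interior, and let $p$ be a log-concave density vanishing outside $\mathcal K$. Write $\mu$ and $\Sigma$ for its mean and covariance. We study

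$$q_d(\alpha)=\sup_{\mathcal K,p}\ \mathrm{Prob}[\mu+\alpha\Sigma^{1/2}u\notin\mathcal K].$$

Let $q_d^{\mathrm N}(\alpha)\le q_d(\alpha)$ be the same supremum over *truncated normal distributions*, for which $p(x)\propto\exp(-\|x\|_2^2/2)$ on $\mathcal K$.

The probability above is invariant under invertible affine maps. For upper bounds we may therefore assume that $p$ is *isotropic*, meaning $\mu=0$ and $\Sigma=I$. Corollaries 1 and 2 extend to closed unbounded regions by conditioning $p$ on a large ball and passing to the limit.

## 4 Localization Process

### 4.1 Preliminary

**Notation.** The letter $C$ denotes a universal constant that may change between occurrences. We write $\|\cdot\|_2$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

For a symmetric matrix $M$, let $|M|=(M^2)^{1/2}$, and let $\nu(M)$ be the number of negative eigenvalues. The function $\nu$ is subadditive, nonincreasing in the semidefinite order, and invariant under invertible congruences. It satisfies $\nu(M)\le\operatorname{tr}e^{-M}$.

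For a symmetric 3-tensor $H$, let $H(v)$ be the matrix $H(v,\cdot,\cdot)$ and put $H_k=H(e_k)$. Define $\|H\|_*=\max_{\|v\|_2=1}\|H(v)\|_F$, which is the operator norm of $H$ viewed as a $d\times d^2$ matrix. For any $d\times d$ matrix $R$,

$$\sum_kH(Re_k)^2\preceq\|H\|_*^2\|R\|_2^2\,I, \tag{3}$$

because the quadratic form of the left side at $v$ is $\|H(v)R\|_F^2$.

**Log-concave distributions.** We use three known facts.

**Lemma 1.** *Let $X$ be isotropic and log-concave.*

*(a) [Letwin, 2026, Theorem 1.2] For symmetric $M$, $\operatorname{Var}(X^\top MX)\le8\|M\|_F^2$.*

*(b) [Letwin, 2026, Theorem 2.5] Suppose that the density is $e^{-V}$ on a bounded convex set, with $V$ smooth and convex near its closure. Then there is a bounded random symmetric matrix $\Gamma$, defined jointly with $X$, such that*

$$\mathbf E[Xf(X)]=\mathbf E[\Gamma\nabla f(X)],\qquad \mathbf E\operatorname{tr}(M\Gamma M\Gamma)\le2\|M\|_F^2$$

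*for all polynomials $f$ and symmetric $M$.*

*(c) [Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026] For locally Lipschitz $f$, $\operatorname{Var}f(X)\le C\,\mathbf E\|\nabla f(X)\|_2^2$.*

In (b), $\Gamma$ is the Hessian of the moment map, and the first identity is its Stein kernel property [Fathi, 2019]. Part (c) is the KLS theorem. The following consequences are proved in Section 8.1.

**Lemma 2.** *Let $H$ and $J$ be the third and fourth cumulant tensors of an isotropic log-concave vector. Then:*

*(a) $\|H\|_*^2\le8$.*

*(b) $\|\sum_kH_kFH_k\|_F\le4\|F\|_F$ for every real $d\times d$ matrix $F$.*

*(c) $J$ has operator norm at most $C$, both as a $d\times d^3$ matrix and as a $d^2\times d^2$ matrix.*

**Matrix martingales.** Let $B_t$ be a standard Brownian motion in $\mathbb R^d$. Consider $Y_t=\sum_k\int_0^tZ_{k,s}\,\mathrm dB_{k,s}$ with predictable symmetric $m\times m$ coefficients. We say that $Y$ has *volatility at most $\sigma$* if $\sum_kZ_{k,s}^2\preceq\sigma^2I$ at all times. The next lemma is standard (cf. Tropp [2011]), and its proof is recalled in Section 8.1.

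**Lemma 3.** *If $Y$ has volatility at most $\sigma$, then for every fixed symmetric $M$ and $h,z>0$,*

$$\mathbf E\operatorname{tr}e^{M+Y_h}\le e^{\sigma^2h/2}\operatorname{tr}e^M,\qquad \mathrm{Prob}\Big[\sup_{t\le h}\|Y_t\|_2\ge z\Big]\le2m\,e^{-z^2/(2\sigma^2h)}.$$

### 4.2 Localization with a Brownian Mean

Let $p$ be isotropic. Define

$$p_t(x)\propto\exp(b_t^\top x-x^\top A_tx/2)\,p(x),$$

and let $\mu_t,\Sigma_t,H_t,J_t$ be the first four cumulants of $p_t$. Starting from $b_0=0$ and $A_0=0$, let

$$\mathrm db_t=\Sigma_t^{-1}\mathrm dB_t+\Sigma_t^{-2}\mu_t\,\mathrm dt,\qquad \mathrm dA_t=\Sigma_t^{-2}\,\mathrm dt.$$

For a parameter $\varepsilon\in(0,1)$, we stop this process at

$$\tau=\inf\{t:\lambda_{\min}(\Sigma_t)\le\varepsilon^2\}.$$

The coefficients are smooth in $(b_t,A_t)$ and bounded before $\tau$, so the solution exists up to $\tau$. Each $p_t$ is log-concave because $A_t\succeq0$.

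Itô's formula gives

$$\mathrm dp_t(x)=p_t(x)(x-\mu_t)^\top\Sigma_t^{-1}\mathrm dB_t. \tag{4}$$

Hence $L_t(\xi)=\log\int e^{\xi^\top x}p_t(x)\,\mathrm dx$ satisfies

$$\mathrm dL_t(\xi)=(\nabla L_t(\xi)-\mu_t)^\top\Sigma_t^{-1}\mathrm dB_t-\tfrac12\|\Sigma_t^{-1}(\nabla L_t(\xi)-\mu_t)\|_2^2\,\mathrm dt.$$

Comparing the terms of degrees one, two and three in $\xi$ yields

$$\mathrm d\mu_t=\mathrm dB_t,\qquad \mathrm d\Sigma_t=H_t(\Sigma_t^{-1}\mathrm dB_t)-I\,\mathrm dt, \tag{5}$$

$$\mathrm dH_t(\xi,\xi,\xi)=J_t(\xi,\xi,\xi,\Sigma_t^{-1}\mathrm dB_t)-3H_t(\xi,\xi,\Sigma_t^{-1}\xi)\,\mathrm dt. \tag{6}$$

### 4.3 Choice of Parameters

We follow the process up to time $1/\theta$, in $n$ intervals of length $h$. Set

$$\varepsilon=\theta^{-1/10},\qquad\zeta=\frac{\varepsilon^3}{64},\qquad n=\lceil C_0\varepsilon^{-8}\rceil,\qquad h=\frac1{n\theta}, \tag{7}$$

where $C_0$ is a sufficiently large universal constant. Lemmas 5 and 6 assume that

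$$\theta\ge\max\{\theta_0,\,2\log d\} \tag{8}$$

for a sufficiently large universal $\theta_0$. In particular, $\varepsilon\le1/10$, $2/\theta\le\varepsilon/4$ and $h/\varepsilon^2\le1/\theta$.

## 5 Feasibility Analysis

### 5.1 Main Results

**Theorem 1.** *Let $X$ have an isotropic log-concave density vanishing outside $\mathcal K$, and let $\theta\ge1$. There is a stopping time $\tau$ for a standard Brownian motion $B$ with the following properties.*

*(i) For all $t$, $B_{t\wedge\tau}\in\mathcal K$, and $\mathbf Ef(B_{t\wedge\tau})\le\mathbf Ef(X)$ for every convex $f:\mathbb R^d\to\mathbb R$.*

*(ii) $\mathrm{Prob}[\tau\le1/\theta]\le d\exp(-\theta/2+C\theta^{9/10})$.*

*In particular,*

$$\mathrm{Prob}[G/\sqrt\theta\notin\mathcal K]\le d\exp(-\theta/2+C\theta^{9/10}). \tag{9}$$

This determines the threshold. Let $\bar\Phi$ denote the upper tail of the standard normal distribution.

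**Corollary 1.** *Let $0<\alpha\le\sqrt d$ and $\theta=d/\alpha^2$. For every $\gamma>0$,*

$$1-e^{-d\bar\Phi((1+\gamma)\sqrt\theta)}-e^{-\gamma^2d/2}\ \le\ q_d^{\mathrm N}(\alpha)\ \le\ q_d(\alpha)\ \le\ d\,e^{-\theta/2+C\theta^{9/10}}.$$

*Thus, for fixed $c>0$ and $\alpha^2=d/(c\log d)$, both $q_d^{\mathrm N}(\alpha)$ and $q_d(\alpha)$ equal $1-o(1)$ if $c<2$ and $d^{1-c/2+o(1)}$ if $c>2$.*

Part (i) of the theorem also gives the sharp form of (2).

**Corollary 2.** *For every isotropic log-concave $X$ and every gauge $N$,*

$$\mathbf EN(G)\le\big(\sqrt{2\log d}+C(\log d)^{2/5}\big)\,\mathbf EN(X).$$

*Among convex bodies whose uniform distribution is isotropic,*

$$\sup_{\mathcal K}M(\mathcal K)=(1+o(1))\sqrt{\frac{2\log d}{d}},$$

*and the simplex attains this asymptotic value.*

Finally, we allow the estimation errors present in Ito's algorithm, whose accuracy condition corresponds to $\gamma=1/9$ below.

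**Corollary 3.** *In each of $T$ rounds, choose a log-concave density on $\mathcal K$ as a function of the past. Suppose that estimates of its mean and covariance satisfy $\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2\le\gamma<1/e$ and $0\preceq\hat\Sigma\preceq(1+\gamma)\Sigma$. Play $\hat\mu+\alpha\hat\Sigma^{1/2}u$ with a fresh $u$. Let $\delta\in(0,1)$ and $\ell=\log(dT/\delta)$. If*

$$\alpha^2\le\frac{(1-e\gamma)^2}{1+\gamma}\cdot\frac{d}{2\ell+C\ell^{9/10}},$$

*then all $T$ actions are feasible with probability at least $1-\delta$.*

### 5.2 Proof of Theorem 1

We first study the Gaussian matrix obtained by freezing the tensor in (5). Lemmas 2(a) and 3 give $\mathbf E\operatorname{tr}e^{\lambda H(G)}\le d\,e^{4\lambda^2}$. For a product of exponential distributions, the true value is $d\,e^{2\lambda^2}$. The smaller exponent turns out to hold in general, up to a polynomial factor.

**Lemma 4.** *Let $H$ be a symmetric tensor satisfying Lemma 2(a) and (b). Let $Y=H(RG)$ with $\|R\|_2^2\le v$. For every $\lambda\ge0$,*

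$$\mathbf Ee^{\lambda|Y|}\preceq2(1+4\lambda^2v)\,e^{2\lambda^2v}I.$$

*Proof.* Put $Z_k=H(Re_k)$. We work with $\mathbb R^d$-valued polynomials in $G$, under the $L^2$ inner product. The adjoint of $\partial_k$ is $\partial_k^*=G_k-\partial_k$. Multiplication by $Y$ is therefore $\mathcal A+\mathcal A^*$, where $\mathcal A=\sum_kZ_k\partial_k^*$ raises the Hermite degree by one.

Let $\varphi$ have pure Hermite degree $j$. The relation $\partial_l\partial_k^*=\partial_k^*\partial_l+\delta_{kl}$ gives

$$\mathbf E\|\mathcal A\varphi\|_2^2=\sum_k\mathbf E\|Z_k\varphi\|_2^2+\sum_{k,l}\mathbf E\langle Z_k\partial_l\varphi,\,Z_l\partial_k\varphi\rangle.$$

By (3), the first sum is at most $8v\,\mathbf E\|\varphi\|_2^2$.

For the second sum, let $\nabla\varphi$ be the matrix with columns $\partial_l\varphi$, and put $F=(\nabla\varphi)R^\top$. Since $H$ is symmetric in all three indices,

$$\sum_{k,l}\langle Z_k\partial_l\varphi,Z_l\partial_k\varphi\rangle=\sum_{k,l}\langle H_kFe_l,H_lFe_k\rangle=\sum_m\operatorname{tr}(H_mFH_mF)\le4\|F\|_F^2,$$

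where the inequality is Lemma 2(b). Also $\mathbf E\|F\|_F^2\le v\,\mathbf E\|\nabla\varphi\|_F^2=vj\,\mathbf E\|\varphi\|_2^2$. Thus $\mathcal A$ has norm at most $2\sqrt{v(j+2)}$ from degree $j$ to degree $j+1$. The same bound holds for $\mathcal A^*$ in the opposite direction.

Fix a unit vector $y$, viewed as a constant polynomial, and expand

$$y^\top\mathbf E[Y^{2r}]\,y=\langle y,(\mathcal A+\mathcal A^*)^{2r}y\rangle.$$

The nonzero terms correspond to walks of length $2r$ on the nonnegative integers that start and end at $0$. A step between $j$ and $j+1$ contributes a factor of at most $2\sqrt v\sqrt{j+2}$.

Now let $g$ be a scalar standard Gaussian. In the orthonormal Hermite basis, multiplication by $g$ has nonnegative entries, and the entry between degrees $j+1$ and $j+2$ is $\sqrt{j+2}$. The basis element of degree one is $g$ itself. Shifting every walk up by one therefore gives

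$$y^\top\mathbf E[Y^{2r}]\,y\le(4v)^r\,\mathbf E[g^{2r+2}].$$

Summing over $r$,

$$\mathbf E\cosh(\lambda Y)\preceq\mathbf E[g^2\cosh(2\lambda\sqrt v\,g)]\,I=(1+4\lambda^2v)e^{2\lambda^2v}I.$$

The lemma follows from $e^{\lambda|Y|}\preceq2\cosh(\lambda Y)$. □

We next bound the error made by freezing. Fix $s\in\{0,h,\dots,(n-1)h\}$, and condition on the history up to time $s$, on the event $\tau>s$. Put $W=\Sigma_s^{-1/2}$, so that $\|W\|_2\le1/\varepsilon$. Let $\bar\Sigma_t,\bar H_t,\bar J_t$ be the cumulants of the image of $p_t$ under $W$. Then $\bar\Sigma_s=I$, and Lemma 2 applies to $H:=\bar H_s$.

Define

$$\Delta_t=\max\{\|\bar\Sigma_t-I\|_2,\ \|\bar H_t-H\|_*\}.$$

Let $\rho$ be the minimum of $s+h$, $\tau$, and the first time after $s$ at which $\Delta_t=\zeta$. Let $\mathcal E_s$ be the event $\Delta_\rho=\zeta$.

**Lemma 5.** *The conditional probability of $\mathcal E_s$ is at most $e^{-\theta}$. For $s\le t\le\rho$,*

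$$\bar\Sigma_t=I+H(W(B_t-B_s))+E_t-(t-s)W^2, \tag{10}$$

*where $E$ is a martingale stopped at $\rho$, with $E_s=0$ and volatility at most $8\zeta/\varepsilon$.*

The proof is in Section 8.2.

For a positive definite $\Sigma$ with eigenvalues $x_1^2,\dots,x_d^2$, where $x_i>0$, define the potential

$$\psi(\Sigma)=\sum_{i=1}^d\exp(-\theta\min\{x_i,1\}).$$

It lies between $de^{-\theta}$ and $d$. The next lemma says that it grows almost as slowly as it would if each $x_i$ were a standard Brownian motion.

**Lemma 6.** *Conditionally on the history up to $s$, on the event $\tau>s$,*

$$\mathbf E\big[\psi(\Sigma_{s+h})\mathbf 1_{\tau>s+h}\big]\le C\theta^2\exp\big((1+C\varepsilon)\theta^2h/2\big)\,\psi(\Sigma_s).$$

*Proof.* Work in an eigenbasis of $\Sigma_s$, whose eigenvalues are $x_i^2$, and write $\psi=\psi(\Sigma_s)$. Let $\mathcal G=\{\tau>s+h\}\setminus\mathcal E_s$. On this event, $\rho=s+h$. For $x\in[\varepsilon,1]$, let $m'(x)$ be the number of eigenvalues of $\Sigma_{s+h}$ below $x^2$. We will show that

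$$\mathbf E[m'(x)\mathbf 1_{\mathcal G}]\le C\theta\exp\big((1+C\varepsilon)\theta^2h/2\big)\,e^{\theta x}\psi. \tag{11}$$

This suffices. Indeed, on $\mathcal G$,

$$\psi(\Sigma_{s+h})=de^{-\theta}+\theta\int_\varepsilon^1e^{-\theta x}m'(x)\,\mathrm dx,$$

and $\mathcal E_s$ contributes at most $de^{-\theta}\le\psi$ to the expectation.

*Step 1: directions already below $x$.* Let $\Pi$ project onto the coordinates with $x_i<x$. Its rank $m$ is at most $e^{\theta x}\psi$. Define

$$Y=H\big((I-\Pi)W(B_{s+h}-B_s)\big),\qquad Y'=H\big(\Pi W(B_{s+h}-B_s)\big).$$

Write $E=E_{s+h}$, and let $D$ be the positive part of $I-x^2W^2$.

By congruence, $m'(x)=\nu(\bar\Sigma_{s+h}-x^2W^2)$. The matrices $D$ and $I-x^2W^2$ differ by a matrix of rank $m$, and $hW^2\preceq I/\theta$. Hence (10) gives, on $\mathcal G$,

$$m'(x)\le m+\nu(Y'+I/\theta)+\nu(D+Y+E-2I/\theta). \tag{12}$$

By Lemma 2(a),

$$\mathbf E\,\nu(Y'+I/\theta)\le\theta^2\,\mathbf E\|Y'\|_F^2\le8\theta^2mh/\varepsilon^2\le8\theta m.$$

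The first two terms of (12) therefore satisfy the bound in (11).

*Step 2: directions well above $x$.* The matrix $Y$ is the endpoint of a martingale with volatility at most $\sqrt8/\varepsilon$. By Lemma 3, (7) and (8),

$$\mathrm{Prob}[\|Y\|_2>\varepsilon^2/4]\le2d\exp(-\varepsilon^6n\theta/256)\le e^{-\theta}.$$

This event contributes at most $de^{-\theta}\le\psi$ to (11). For the rest of this step, assume $\|Y\|_2\le\varepsilon^2/4$.

Let $P$ project onto the coordinates with $x_i\le(1+\varepsilon)x$, and put $Q=I-P$. Young's inequality for the quadratic form of $|Y|$ gives

$$Y\succeq-|Y|\succeq-(1+\varepsilon)P|Y|P-(1+1/\varepsilon)Q|Y|Q\succeq-(1+\varepsilon)P|Y|P-\tfrac\varepsilon2Q.$$

Moreover, $QDQ\succeq(1-(1+\varepsilon)^{-2})Q\succeq\varepsilon Q$. Consequently,

$$D+Y+E-2I/\theta\ \succeq\ P\big(D-(1+\varepsilon)|Y|-2I/\theta\big)P+\tfrac\varepsilon4Q+E. \tag{13}$$

Set

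$$w=\frac{(1+\varepsilon)^2\theta x}{2}\le\theta x,\qquad S=P+\sqrt{\frac8{\varepsilon x}}\,Q,\qquad\Lambda=\theta\operatorname{diag}\big(\min\{x_i,1\}-x\big).$$

For $x\le x_i\le(1+\varepsilon)x$,

$$wD_{ii}=w\,\frac{(x_i-x)(x_i+x)}{x_i^2}\ge\theta(x_i-x)\ge\Lambda_{ii}.$$

For $x_i<x$, we have $wD_{ii}=0\ge\Lambda_{ii}$. On the range of $Q$, we have $w\cdot\frac\varepsilon4\cdot\frac8{\varepsilon x}\ge\theta\ge\Lambda_{ii}$.

Apply the congruence $M\mapsto wSMS$ to the right side of (13). By the preceding three bounds, the result is at least $\Lambda-2I-U-V$, where

$$U=(1+\varepsilon)wP|Y|P,\qquad V=-wSES.$$

It follows that

$$\nu(D+Y+E-2I/\theta)\le e^2\operatorname{tr}e^{-\Lambda+U+V}. \tag{14}$$

*Step 3: expectations.* The right side of (14) is nonnegative and is defined on every outcome, so we may bound its unrestricted expectation. Convexity of $\log\operatorname{tr}\exp$ and Hölder's inequality give

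$$\mathbf E\operatorname{tr}e^{-\Lambda+U+V}\le\Big(\mathbf E\operatorname{tr}e^{-\Lambda+U/(1-\varepsilon)}\Big)^{1-\varepsilon}\Big(\mathbf E\operatorname{tr}e^{-\Lambda+V/\varepsilon}\Big)^{\varepsilon}. \tag{15}$$

For the first factor, put $\lambda=w(1+\varepsilon)/(1-\varepsilon)$. Then

$$-\Lambda+U/(1-\varepsilon)\preceq-\Lambda+\lambda(P|Y|P+Q|Y|Q).$$

The right side is the average of $-\Lambda+\lambda|Y|$ and its conjugate by the orthogonal matrix $P-Q$. Monotonicity and convexity of $\operatorname{tr}\exp$, followed by the Golden–Thompson inequality, give

$$\operatorname{tr}e^{-\Lambda+U/(1-\varepsilon)}\le\operatorname{tr}e^{-\Lambda+\lambda|Y|}\le\operatorname{tr}\big(e^{-\Lambda}e^{\lambda|Y|}\big).$$

Since $\|(I-\Pi)W\|_2\le1/x$, Lemma 4 applies with $v=h/x^2$. The factors of $x$ cancel:

$$2\lambda^2v=\frac{(1+\varepsilon)^6}{(1-\varepsilon)^2}\cdot\frac{\theta^2h}2.$$

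As $\theta^2h\le\theta$, we obtain

$$\mathbf E\operatorname{tr}e^{-\Lambda+U/(1-\varepsilon)}\le C\theta\,e^{(1+C\varepsilon)\theta^2h/2}\operatorname{tr}e^{-\Lambda}.$$

For the second factor, $V/\varepsilon$ is the endpoint of a martingale with volatility at most

$$\frac w\varepsilon\,\|S\|_2^2\,\frac{8\zeta}\varepsilon\le\frac{64\,\theta\zeta}{\varepsilon^3}=\theta.$$

Lemma 3 gives $\mathbf E\operatorname{tr}e^{-\Lambda+V/\varepsilon}\le e^{\theta^2h/2}\operatorname{tr}e^{-\Lambda}$.

Finally, $\operatorname{tr}e^{-\Lambda}=e^{\theta x}\psi$. Substituting these bounds into (15), (14) and (12) proves (11). □

*Proof of Theorem 1.* If (8) fails, the bound in (ii) is at least $1$ for large enough $C$, and we take $\tau=0$. Otherwise, take $\tau$ from Section 4.2.

By (5), $B_{t\wedge\tau}=\mu_{t\wedge\tau}$, which lies in $\mathcal K$. For convex $f$, Jensen's inequality gives $f(\mu_{t\wedge\tau})\le\int fp_{t\wedge\tau}$. By (4), this integral is a bounded martingale with mean $\mathbf Ef(X)$. This proves (i).

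For (ii), note that $\psi(\Sigma_0)=de^{-\theta}$ and $n\theta^2h=\theta$. Iterating Lemma 6 gives, at every grid time $s$,

$$\mathbf E[\psi(\Sigma_s)\mathbf 1_{\tau>s}]\le d\,(C\theta^2)^n\exp(-\theta/2+C\varepsilon\theta).$$

Suppose that $s<\tau\le s+h$ and that $\mathcal E_s$ does not occur. Then $\Sigma_\tau\succeq(1-\zeta)\Sigma_s$. Hence $\lambda_{\min}(\Sigma_s)\le4\varepsilon^2$, and so $\psi(\Sigma_s)\ge e^{-2\varepsilon\theta}$. Markov's inequality and Lemma 5 now yield

$$\mathrm{Prob}[\tau\le1/\theta]\le ne^{-\theta}+nd\,(C\theta^2)^n\exp(-\theta/2+C\varepsilon\theta).$$

By (7), $n=O(\theta^{4/5})$ and $\varepsilon\theta=\theta^{9/10}$, which proves (ii). Since $B_{1/\theta}$ has the law of $G/\sqrt\theta$, (9) follows. □

### 5.3 Proofs of the Corollaries

Write $G=\|G\|_2u$, where the two factors are independent. By the central limit theorem, $c_0:=\inf_d\mathrm{Prob}[\|G\|_2^2\ge d]$ is positive. If a convex set $\mathcal L$ contains $0$ and $y\notin\mathcal L$, then $ty\notin\mathcal L$ for all $t\ge1$. Hence, for any matrix $R$,

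$$\mathrm{Prob}[Ru\notin\mathcal L]\le c_0^{-1}\,\mathrm{Prob}[RG/\sqrt d\notin\mathcal L]. \tag{16}$$

*Proof of Corollary 1.* The upper bound follows from (9) and (16), after increasing $C$.

For the lower bound, truncate the standard normal distribution to $[b,b+1]^d$. The variables $b(X_i-b)$ are independent, with density proportional to $e^{-y-y^2/(2b^2)}$ on $[0,b]$. As $b\to\infty$, their means and variances tend to $1$. The distance from the mean to each facet $\{x_i=b\}$ thus tends to one standard deviation, and

$$q_d^{\mathrm N}(\alpha)\ge\mathrm{Prob}[\min_i\alpha u_i<-1].$$

This event occurs whenever $\min_iG_i<-(1+\gamma)\sqrt\theta$ and $\|G\|_2\le(1+\gamma)\sqrt d$. The first condition fails with probability at most $\exp(-d\bar\Phi((1+\gamma)\sqrt\theta))$. The second fails with probability at most $e^{-\gamma^2d/2}$, by Gaussian concentration.

The asymptotic statements follow from $\log\bar\Phi(z)\sim-z^2/2$, letting first $d\to\infty$ and then $\gamma\to0$. □

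For the remaining proofs, put $\theta(\ell)=2\ell+C_1\ell^{9/10}$. Given any constant $C_2$, a sufficiently large $C_1$ ensures that

$$-\theta(\ell)/2+C\theta(\ell)^{9/10}\le-\ell-C_2\ell^{9/10}\qquad\text{for all }\ell\ge1. \tag{17}$$

*Proof of Corollary 2.* A gauge $N$ is the support function of a compact convex set containing $0$. Let $z$ be a longest vector in that set. Then $N$ is $\|z\|_2$-Lipschitz, and $\mathbf EN(G)\ge\mathbf E\max\{z^\top G,0\}=\|z\|_2/\sqrt{2\pi}$. The Gaussian Poincaré inequality therefore gives $(\mathbf EN(G)^2)^{1/2}\le3\,\mathbf EN(G)$.

Apply Theorem 1 with $\theta=\theta(\log d)$ and $C_2=4$. Then $\delta:=\mathrm{Prob}[\tau\le1/\theta]\le\exp(-4(\log d)^{9/10})$. By (i) and the Cauchy–Schwarz inequality,

$$\theta^{-1/2}\,\mathbf EN(G)=\mathbf EN(B_{1/\theta})\le\mathbf EN(X)+3\sqrt\delta\,\theta^{-1/2}\,\mathbf EN(G).$$

The first claim follows because $\sqrt\theta/(1-3\sqrt\delta)\le\sqrt{2\log d}+C(\log d)^{2/5}$.

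For $X$ uniform on $\mathcal K$, we have $\|X\|_{\mathcal K}\le1$. Also $\mathbf E\|G\|_{\mathcal K}=M(\mathcal K)\,\mathbf E\|G\|_2$ and $\mathbf E\|G\|_2\sim\sqrt d$. This gives the upper bound on $M(\mathcal K)$.

The isotropic simplex is regular, with inradius $\sqrt{(d+2)/d}$ and unit normals of pairwise inner product $-1/d$. Its gauge at $G$ is therefore distributed as

$$\sqrt{\frac{d+1}{d+2}}\ \max_{0\le i\le d}(g_i-\bar g),$$

where the $g_i$ are independent standard normals with average $\bar g$. The expectation is $(1+o(1))\sqrt{2\log d}$. □

*Proof of Corollary 3.* Fix a round, condition on the past, and pass to isotropic coordinates. The action is $z+\alpha Ru$, where $\|z\|_2\le\gamma$ and $RR^\top\preceq(1+\gamma)I$. The set $\mathcal K$ contains the centered ball of radius $1/e$ [Lovász and Vempala, 2007; see Ito, 2020, Lemma 4]. Thus $z\in e\gamma\mathcal K$, and the action is feasible whenever $\alpha Ru\in(1-e\gamma)\mathcal K$.

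Take $C=C_1$ in the hypothesis. The Gaussian vector $G'=\alpha RG/((1-e\gamma)\sqrt d)$ then has covariance at most $I/\theta(\ell)$. Add an independent centered Gaussian vector to make the covariance exactly $I/\theta(\ell)$. If $G'\notin\mathcal K$, a separating hyperplane shows that the sum is outside $\mathcal K$ with conditional probability at least $1/2$.

By (9), (16) and (17), the action is therefore infeasible with probability at most $2c_0^{-1}d\,e^{-\ell-C_2}$. This is at most $\delta/T$ for large enough $C_2$. A union bound over the rounds finishes the proof. □

## 6 Discussion

We comment on two limits of these results.

First, the extremality is asymptotic. We have not shown that the simplex maximizes $M(\mathcal K)$ in any fixed dimension. The error $\theta^{9/10}$ comes from dividing time into intervals, whereas the correction for exponential products is only logarithmic in $\theta$.

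Second, the extremal examples are asymmetric. The uniform distribution on a cube has its facets $\sqrt3$ standard deviations from the mean, which suggests that symmetry triples the exponent.

**Conjecture 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. If $\mathcal K$ supports an even isotropic log-concave density, then for all $\theta\ge1$,*

$$\mathrm{Prob}[G/\sqrt\theta\notin\mathcal K]\le C_\gamma\,d\,e^{-(3/2-\gamma)\theta}.$$

Our proof does not give this. Localization destroys symmetry, and Lemma 6 uses the worst-case tensor bound at every step.

## 7 Conclusion

We determined how far the covariance ellipsoid of a log-concave distribution can be dilated before a random point on it leaves the support. The worst-case threshold is $(1+o(1))\sqrt{d/(2\log d)}$, and truncated normal distributions attain it. The same Brownian embedding gives the sharp leading constant for the mean norm of isotropic bodies.

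For BCO, Corollary 3 specifies a safe exploration parameter over $T$ rounds. The use of such a parameter to reduce regret was already described by Ito [2020, Section 6], and we claim no new regret rate. The symmetric case and the true second-order term remain open.

## References

K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

F. Barthe. An extremal property of the mean width of the simplex. *Mathematische Annalen*, 310, 1998.

P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458, 2026.

P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.

P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.

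Y. Chen and B. Klartag. Digesting the proof of the sharp thin-shell inequality. Preprint, 2026.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

R. Eldan. Skorokhod embeddings via stochastic flows on the space of Gaussian measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 2016.

R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48, 2020.

M. Fathi. Stein kernels and moment maps. *Annals of Probability*, 47, 2019.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. In *Conference on Learning Theory*, 2024.

A. Giannopoulos and E. Milman. $M$-estimates for isotropic convex bodies and their $L_q$-centroid bodies. In *Geometric Aspects of Functional Analysis*, 2014.

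Q. Guan. A note on Bourgain's slicing problem. arXiv:2412.09075, 2024.

L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

S. Ito. An optimal algorithm for bandit convex optimization with strongly-convex and smooth loss. In *International Conference on Artificial Intelligence and Statistics*, 2020.

B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, second edition, 2006.

G. Paouris and R. Pathak. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

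J. A. Tropp. Second-order matrix concentration inequalities. *Applied and Computational Harmonic Analysis*, 44, 2018.

## 8 Appendix

### 8.1 Auxiliary Lemmas

*Proof of Lemma 2.* (a) For a unit vector $v$ and a symmetric $M$, Lemma 1(a) gives

$$\operatorname{tr}(H(v)M)=\operatorname{Cov}(v^\top X,\,X^\top MX)\le\sqrt8\,\|M\|_F.$$

(b) We may assume the regularity required by Lemma 1(b). To see this, convolve with a small Gaussian, restrict to a large ball, and renormalize to isotropic position. The third moments converge under this approximation.

The Stein identity gives $\mathbf E\Gamma=I$ and

$$H_{ijk}=\mathbf E[\Gamma_{ki}X_j]+\mathbf E[\Gamma_{kj}X_i].$$

Permuting $i,j,k$ gives three linear equations, whose solution is $\mathbf E[\Gamma_{ij}X_k]=H_{ijk}/2$.

Let $M\succeq0$. The functions $1,X_1,\dots,X_d$ are orthonormal, so Bessel's inequality applied to $M^{1/2}\Gamma M^{1/2}$ yields

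$$\|M\|_F^2+\tfrac14\sum_k\operatorname{tr}(MH_kMH_k)\le\mathbf E\operatorname{tr}(M\Gamma M\Gamma)\le2\|M\|_F^2.$$

Writing $\mathcal T(F)=\sum_kH_kFH_k$, we have shown that $\langle M,\mathcal T(M)\rangle\le4\|M\|_F^2$ for $M\succeq0$.

For a general $F$, take a singular value decomposition $F=\sum_is_iy_iz_i^\top$. Put $M_1=\sum_is_iy_iy_i^\top$ and $M_2=\sum_is_iz_iz_i^\top$. The Cauchy–Schwarz inequality gives

$$|\langle F,\mathcal T(F)\rangle|=\Big|\sum_{i,j,k}s_is_j(y_i^\top H_ky_j)(z_i^\top H_kz_j)\Big|\le\sqrt{\langle M_1,\mathcal T(M_1)\rangle\langle M_2,\mathcal T(M_2)\rangle}\le4\|F\|_F^2.$$

Since $\mathcal T$ is self-adjoint for the Frobenius inner product, its norm is at most $4$.

(c) As an operator on matrices, $J$ is self-adjoint and vanishes on antisymmetric matrices. For symmetric $M$,

$$\langle M,JM\rangle=\operatorname{Var}(X^\top MX)-2\|M\|_F^2.$$

By Lemma 1(a), its norm as a $d^2\times d^2$ matrix is at most $6$.

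For a symmetric 3-tensor $Z$, set $f(x)=Z(x,x,x)-3\sum_iZ(x,e_i,e_i)$. Then

$$\langle J(v,\cdot,\cdot,\cdot),Z\rangle=\mathbf E[(v^\top X)f(X)],\qquad\partial_kf(x)=3(x^\top Z_kx-\operatorname{tr}Z_k).$$

Lemma 1(a) and (c) give $\operatorname{Var}f(X)\le C\sum_k\|Z_k\|_F^2$. By the Cauchy–Schwarz inequality, $J$ has norm at most $C$ as a $d\times d^3$ matrix. □

*Proof of Lemma 3.* The second derivative of $\operatorname{tr}\exp$ at $A$ in a symmetric direction $Z$ is

$$\int_0^1\operatorname{tr}(e^{rA}Ze^{(1-r)A}Z)\,\mathrm dr\le\operatorname{tr}(e^AZ^2).$$

The inequality follows by diagonalizing $A$ and applying the arithmetic–geometric mean inequality. By Itô's formula, $e^{-\sigma^2t/2}\operatorname{tr}e^{M+Y_t}$ is a nonnegative local supermartingale, and hence a supermartingale. This proves the first bound.

For the second, take $M=0$ and replace $Y$ by $\pm zY/(\sigma^2h)$. The maximal inequality for nonnegative supermartingales bounds each of the two tails by $me^{-z^2/(2\sigma^2h)}$. □

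### 8.2 Proof of Lemma 5

Put $R_t=\bar\Sigma_t^{-1}W$. In the coordinates $x\mapsto Wx$, equations (5) and (6) become

$$\mathrm d\bar\Sigma_t=\bar H_t(R_t\,\mathrm dB_t)-W^2\,\mathrm dt,$$

$$\mathrm d\bar H_t(\xi,\xi,\xi)=\bar J_t(\xi,\xi,\xi,R_t\,\mathrm dB_t)-3\bar H_t(\xi,\xi,R_tW\xi)\,\mathrm dt.$$

For $t\le\rho$, we have $\frac12I\preceq\bar\Sigma_t\preceq2I$ and $\|R_t\|_2\le2/\varepsilon$. Applying a matrix to one index of a tensor multiplies each operator norm considered here by at most the norm of that matrix. Lemma 2 therefore bounds $\|\bar H_t\|_*$ and both operator norms of $\bar J_t$ by $C$. In particular, each of the two drifts accumulates to at most $Ch/\varepsilon^2\le\zeta/2$ in the relevant norm.

By (3), the martingale part of $\bar\Sigma_t$ has volatility at most $C/\varepsilon$.

View the martingale part of $\bar H_t$ as a $d\times d^2$ matrix, with coefficients $Z_k=\bar J_t(\cdot,\cdot,\cdot,R_te_k)$. The $d\times d^3$ bound on $\bar J_t$ gives $\|\sum_kZ_kZ_k^\top\|_2\le C/\varepsilon^2$. The $d^2\times d^2$ bound gives $\|\sum_kZ_k^\top Z_k\|_2\le C/\varepsilon^2$. Hence the symmetric martingale with coefficients

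$$\begin{pmatrix}0&Z_k\\Z_k^\top&0\end{pmatrix}$$

has volatility at most $C/\varepsilon$. It has size $d+d^2$ and the same operator norm as the original.

On $\mathcal E_s$, one of the two martingale parts reaches norm $\zeta/2$ by time $\rho$. Lemma 3 gives

$$\mathrm{Prob}[\mathcal E_s]\le Cd^2\exp\Big(-\frac{\zeta^2\varepsilon^2}{Ch}\Big)\le Cd^2\exp\Big(-\frac{\varepsilon^8n\theta}{C}\Big).$$

We have $d^2\le e^\theta$ by (8) and $\varepsilon^8n\ge C_0$ by (7). The probability is thus at most $e^{-\theta}$ when $C_0$ is large enough.

Finally, (10) holds with $E$ the martingale whose coefficients, before $\rho$, are

$$\bar H_t(R_te_k)-H(We_k)=(\bar H_t-H)(R_te_k)+H\big((\bar\Sigma_t^{-1}-I)We_k\big).$$

Since $\|\bar\Sigma_t^{-1}-I\|_2\le2\zeta$, inequality (3) and the triangle inequality bound its volatility by

$$\frac{2\zeta}\varepsilon+\frac{2\sqrt8\,\zeta}\varepsilon\le\frac{8\zeta}\varepsilon.\qquad\square$$
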